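# The Value of Randomized Solutions Beyond the Continuous Relaxation: A Three-Point Bound and Worst-Case Ratios under Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-integer distributionally robust optimization (DRO) problem, drawing the decision from a lottery can lower the worst-case risk. Delage and Saif bounded this gain by the gap of the continuous relaxation, which ignores the risk created by the lottery itself. In this paper, we use instead a relaxation over three-point lotteries with fixed probabilities and one copy of the integer variables. The resulting bound holds for every law-invariant convex risk measure, every ambiguity set, and every bounded cost that is convex and continuous in the decision. It is never weaker than theirs. For uniformly strongly convex costs, it is strictly stronger unless theirs is zero.

We then study the largest ratio between the deterministic and randomized optimal values, for nonnegative affine costs and feasible sets of dimension less than $N$. Under conditional value-at-risk with tail probability $\beta$, if the ambiguity set can give probability $\delta\ge\beta$ to any scenario, this ratio is at most $\max\{N\beta/\delta,(1+\sqrt N)/2\}$. This is asymptotically exact as $N\beta/\delta\to\infty$. For arbitrary ambiguity sets, we determine the ratio up to constant factors for each law-invariant coherent risk measure that discounts rare losses at a polynomial rate. Finally, when fixing the integer variables leaves a convex feasible set, we show that a finitely supported optimal strategy exists, although its support may have to be exponentially large.

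## 1 Introduction

A decision maker who uses DRO evaluates each action by its risk under the least favorable distribution in an ambiguity set. When the actions are discrete, a lottery can have a lower worst-case risk than every single action (Delage et al. 2019). Optimal lotteries are hard to compute and to implement, so it is useful to know beforehand how much they can achieve.

Let $v_d$, $v_r$ and $v_c$ be the optimal values over deterministic decisions, over randomized strategies, and over the continuous relaxation. The main result of Delage and Saif (2022, Proposition 1) is that, for convex costs and law-invariant convex risk measures,

$$v_d-v_r\le v_d-v_c. \tag{1}$$

Equality holds for the expected value of an affine cost when the relaxation is the convex hull. Under risk aversion, however, (1) can be very loose. The relaxation replaces a lottery by its mean, whereas a risk-averse decision maker also pays for its dispersion.

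In this paper, we quantify the dispersion that no lottery can avoid. Let $N\ge2$ be an integer larger than the dimension of the feasible set. We obtain three groups of results.

- For bounded costs that are convex and continuous in the decision, we construct a relaxation whose value $v_3$ satisfies $v_c\le v_3\le v_r$ (Theorem 1). It has a convex objective and the same integer variables as the deterministic problem. Its two defining constants are optimal in the sense of Corollary 1.
- For nonnegative affine costs, we study the worst case of $v_d/v_r$, for which Carathéodory's theorem gives the bound $N$. Under conditional value-at-risk (CVaR), we find the exact worst case for large tail probabilities and the exact asymptotic constant for intermediate ones. For all others, we find the order within a factor $O(\sqrt{\ln N})$ (Theorem 2). If the ambiguity set contains every point mass, $v_3$ is within a factor $\sqrt N$ of $v_r$ at every CVaR level, while $v_c$ can be off by a factor $N$. We also give upper bounds for spectral and general coherent risk measures, tight up to constants under polynomial tail conditions (Proposition 1 and Theorem 3).
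- We answer two questions of Delage and Saif about the support of optimal strategies (Propositions 2 and 3).

Section 2 discusses earlier work and Section 3 gives two examples. Section 4 presents the new bound, Section 5 the worst-case ratios, and Section 6 the results on supports. Section 7 lists what remains open. All proofs are in Appendix A.

**Notation:** We write $a_+=\max\{a,0\}$. The convex hull of $\mathcal X$ is $\mathcal C(\mathcal X)$, and $\dim\mathcal X$ is the dimension of its affine hull. CVaR is indexed by its *tail probability* $\beta\in(0,1]$:

$$\mathrm{CVaR}_\beta(Z)=\min_{t\in\mathbb R}\ t+\beta^{-1}\mathbb E(Z-t)_+ \tag{2}$$

(Rockafellar and Uryasev 2000). A coherent risk measure is a positively homogeneous convex one.

## 2 Related Work

Delage et al. (2019) identified when randomization can reduce risk, and Delage and Saif (2022) gave the bound (1). The latter also report an unpublished result of Bertsimas et al. (2018), who bound $v_d/v_r$ by $n+1$ for risk-neutral robust linear problems in $n$ variables. Mastin et al. (2015) give uniform bounds for minmax regret. Our ratios, in contrast, show how the possible gain depends on the risk measure.

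Sadana and Delage (2023) compute randomized strategies under worst-case CVaR in network interdiction, using spatial branch and bound. Aigner et al. (2026) study expected costs. They note that, for finitely many decisions and a compact convex ambiguity set, the gain from randomization is a minimax gap, and they bound this gap by solving stochastic programs. Neither paper aims at worst-case ratios.

Several of our tools come from elsewhere. The fact that conditioning does not increase a law-invariant convex risk is standard; Noguer i Alonso (2026) uses it to rule out gains on convex portfolio sets. The proof of Lemma 1 adapts the leverage-reducing reweighting of Cohen et al. (2015), which is related to the changes of density of Lewis (1978) and Forster (2002). The upper exponents in Corollary 2 are familiar from Lewis's theory. Passing to powers of linear forms is a device used by Alon (2009), Barvinok (2014), and Latała and Nayar (2020). Graphs of polynomials are a classical family of nearly disjoint sets (see DeVore 2007). Finally, Theorem 3 compares independent and disjoint sums in the manner of Johnson and Schechtman (1989).

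## 3 Illustrative Examples

A firm must open a facility at one of nine sites. One site will be disrupted, nothing is known about which, and the cost is 1 if the facility is there and 0 otherwise. The firm minimizes worst-case $\mathrm{CVaR}_{2/9}$. Here $v_d=1$ and $v_c=1/9$, so (1) allows a gain of $8/9$. The uniform lottery has risk $1/2$.

With $N=9$, Theorem 1 compares every strategy with a lottery that puts probability $2/9$ on a midpoint $(x+y)/2$, where $x$ is integer feasible and $y$ may be fractional. A disruption at the site chosen by $x$ costs at least $1/2$ at this midpoint. Hence $v_3=v_r=1/2$, and the new bound is exact.

This example suggests that $v_d/v_r$ is at most about $\max\{1,N\beta\}$, but that is false. Consider a $101\times101$ grid, so that we may take $N=10201$. The firm and the disruption each occupy the graph of a polynomial of degree at most two modulo 101, and the cost is the number of common cells. Then $v_d=101$. A uniformly random polynomial shares at most two cells with a given one, except with probability $101^{-3}$. For $\beta=10^{-3}$ this gives $v_r<2.1$. The ratio exceeds 48, although $N\beta\approx10$. Theorem 2 shows that no nonnegative affine problem of this dimension, with the same $\beta$ and no distributional information, has a ratio above 51.

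## 4 The Value of Randomized Solutions

The following assumption holds throughout.

**Assumption 1.** *The set $\mathcal X\subset\mathbb Z^{n_1}\times\mathbb R^{n_2}$ is nonempty and compact, and $\mathcal X'\supseteq\mathcal X$ is compact and convex. The ambiguity set $\mathcal D$ is a nonempty set of distributions on a Borel subset $\Xi$ of a Euclidean space. The cost $h:\mathcal X'\times\Xi\to\mathbb R$ is bounded and Borel, and each $h(\cdot,\xi)$ is convex and continuous. Finally, $\rho$ is a law-invariant convex risk measure on the bounded random variables of a standard atomless probability space.*

For a random decision $X$ in $\mathcal X'$, drawn independently of $\xi$, let

$$R(X):=\sup_{F_\xi\in\mathcal D}\rho\big(h(X,\xi)\big).$$

The deterministic strategy problem, the randomized strategy problem and the continuous relaxation have the values

$$v_d:=\min_{x\in\mathcal X}R(x),\qquad v_r:=\min_{X:\ \mathbb P(X\in\mathcal X)=1}R(X),\qquad v_c:=\min_{x\in\mathcal X'}R(x).$$

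**Definition 1** (Delage and Saif 2022). *The value of randomized solutions is $\mathrm{VRS}:=v_d-v_r$.*

Fix an integer $N\ge2$ with $N>\dim\mathcal X$, for instance $N=n_1+n_2+1$, and put

$$\kappa:=\frac{1+\sqrt N}{2}.$$

For $x\in\mathcal X$ and $y,z\in\mathcal X'$, define the lottery

$$Y(x,y,z):=\begin{cases}y+(x-y)/\kappa&\text{with probability }\kappa/N,\\ y&\text{with probability }(\kappa-1)/N,\\ z&\text{with probability }1-1/\sqrt N.\end{cases}$$

The *three-point relaxation* is

$$v_3:=\min_{x\in\mathcal X,\ y,z\in\mathcal X'}R\big(Y(x,y,z)\big). \tag{3}$$

**Theorem 1.** *Under Assumption 1, the objective of (3) is convex in $(x,y,z)$, and*

$$\mathrm{VRS}\ \le\ v_d-v_3\ \le\ v_d-v_c. \tag{4}$$

*Suppose also that, for some $\sigma>0$, the function $h(\cdot,\xi)-\sigma\|\cdot\|_2^2$ is convex for every $\xi$. Then the second inequality is strict whenever $v_c<v_d$.*

In particular, (4) is exact whenever (1) is. All three points may be fractional, but the first two must extrapolate to a feasible decision. They can coincide only at a point of $\mathcal X$, so a fractional mean always comes with some dispersion. The price is that (3) is a mixed-integer problem, as is the computation of $v_d$ that both bounds require.

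The theorem rests on the following lemma. It says that every lottery reproduces some deterministic decision after a controlled signed reweighting.

**Lemma 1.** *Let $X$ be a random element of a compact set $S\subset\mathbb R^n$, and let $V$ be a linear space of continuous functions on $S$ of dimension at most an integer $D\ge1$. There exist $x\in S$ and a Borel function $k$ on $S$ such that*

$$|k|\le D,\qquad \mathbb E[k(X)^2]\le D,\qquad f(x)=\mathbb E[k(X)f(X)]\quad\text{for all }f\in V.$$

**Remark 1.** The proof shows that every strategy dominates some $Y(x,y,z)$ in the convex order. Hence (4), with infima in place of minima, also holds for unbounded costs whenever $\rho$ respects the increasing convex order on them and the values are finite.

## 5 Worst-Case Ratios for Affine Costs

We now ask how large the gain can be, which will also tell us whether Theorem 1 can be improved.

**Assumption 2.** *We have $\mathcal X'=\mathcal C(\mathcal X)$, and each $h(\cdot,\xi)$ is affine and nonnegative on this set.*

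An *instance of size $N$* is a problem that satisfies Assumptions 1 and 2 and has $\dim\mathcal X<N$. By Carathéodory's theorem, a relaxed optimum is a convex combination of at most $N$ feasible points, one of which has weight at least $1/N$. For coherent $\rho$, this gives the known baseline

$$v_d\le Nv_c\le Nv_r. \tag{5}$$

### 5.1 Conditional value-at-risk

**Definition 2.** *For $\delta\in(0,1]$, the set $\mathcal D$ is $\delta$-rich if every $\xi\in\Xi$ has probability at least $\delta$ under some member of $\mathcal D$.*

The set of all distributions on $\Xi$ is $1$-rich. A type-1 Wasserstein ball of radius $\epsilon>0$ on a bounded $\Xi$ is $\min\{1,\epsilon/\operatorname{diam}\Xi\}$-rich. If $\Xi$ is symmetric about $\mu$, the set of distributions on $\Xi$ with mean $\mu$ is $\frac12$-rich.

Let $\Gamma_N(\beta,\delta)$ be the least constant such that $v_d\le\Gamma_N(\beta,\delta)\,v_r$ in every instance of size $N$ with $\rho=\mathrm{CVaR}_\beta$ and a $\delta$-rich ambiguity set.

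**Theorem 2.** *Let $\alpha:=\min\{1,\beta/\delta\}$.*

1. *We have $N\alpha\le\Gamma_N(\beta,\delta)\le\max\{N\alpha,\kappa\}$. In particular, $\Gamma_N(\beta,\delta)=N\alpha$ when $\alpha\ge\kappa/N$.*
2. *As $N\alpha\to\infty$,*
$$\Gamma_N(\beta,\delta)=(1+o(1))\max\{N\alpha,\ \sqrt N/2\}.$$
3. *There are universal constants $c,C>0$ such that, if $\alpha=N^{-\tau}$ with $\tau\ge1/2$, then*
$$c\left(1+\frac{\sqrt N}{\min\{\tau,\sqrt{\tau\ln N}\}}\right)\le\Gamma_N(\beta,\delta)\le C\left(1+\sqrt{N/\tau}\right).$$

Greater risk aversion thus reduces the worst-case ratio linearly until $\alpha\approx1/(2\sqrt N)$. The ratio then remains of order $\sqrt N$ for every polynomially small $\alpha$. The two bounds in part 3 always differ by a factor $O(\sqrt{\ln N})$.

**Corollary 1.**

1. *In every instance of size $N$ with a CVaR objective and a $\delta$-rich ambiguity set, $v_r\le\sqrt{N/\delta}\;v_3$. For every $N$ and $\delta$, some such instance has $v_r=Nv_c>0$.*
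2. *Let $\kappa'\ge1$ and $\pi\in(0,1]$. Suppose that every instance of size $N$ admits a lottery $Y$ on $\mathcal C(\mathcal X)$ with $R(Y)\le v_r$ that gives probability at least $\pi$ to a point $y+(x-y)/\kappa'$, where $x\in\mathcal X$ and $y\in\mathcal C(\mathcal X)$. Then $\kappa'\ge N\pi$, and $\kappa'\ge(1-o(1))\sqrt N/2$ as $N\pi\to\infty$.*

The constants $\kappa'=\kappa$ and $\pi=\kappa/N$ of Theorem 1 meet the first requirement of part 2 with equality, and the second asymptotically.

### 5.2 Spectral risk measures

Let $g:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. The associated spectral risk measure satisfies $\rho(Z)=\int_0^\infty g(\mathbb P(Z>t))\,dt$ for $Z\ge0$.

**Proposition 1.** *For this risk measure, every instance of size $N$ with a $1$-rich ambiguity set satisfies*

$$v_d\le G_N\,v_r,\qquad G_N:=\max_{1/N\le s\le1}\frac{\sqrt{Ns}}{g(s)}.$$

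*The ratio $G_N$ is attained if the maximum occurs at $s=1/N$. If $g(s)\le C_0s^\gamma$ for some $C_0,\gamma>0$, it is attained up to a factor depending only on $C_0$ and $\gamma$.*

For example, if $g(s)=s^\gamma$ with $1/2\le\gamma\le1$, the worst-case ratio is exactly $N^\gamma$.

### 5.3 Coherent risk measures and arbitrary ambiguity sets

Let $\rho$ be coherent, and let $\zeta,U$ be independent and uniform on $[0,1]$. Define $\Lambda_N(\rho)$ as the least constant such that

$$\rho\left(\int_0^1k(u)W(\zeta,u)\,du\right)\le\Lambda_N(\rho)\,\rho\big(W(\zeta,U)\big) \tag{6}$$

for all bounded Borel $W\ge0$ and all Borel $k:[0,1]\to[0,N]$ with $\int k^2\le N$. This quantity involves no decision problem, and it lies between $\sqrt N$ and $N$.

**Theorem 3.** *Let $\rho$ be law-invariant and coherent. Every instance of size $N$ satisfies $v_d\le\Lambda_N(\rho)\,v_r$.*

*Conversely, suppose there are $C_0,\gamma>0$ such that*

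$$\rho(BZ)\le C_0\,\mathbb P(B=1)^\gamma\,\rho(Z) \tag{7}$$

*whenever $Z\ge0$ is bounded and $B$ is a Bernoulli variable independent of $Z$. Then, for every $N$, some instance of size $N$ with binary decisions has $v_d\ge c\,\Lambda_N(\rho)\,v_r>0$, where $c>0$ depends only on $C_0$ and $\gamma$.*

**Corollary 2.** *Let $\rho$ be law-invariant and coherent. Suppose that $a\|Z\|_p\le\rho(Z)\le b\|Z\|_p$ for all bounded $Z\ge0$, where $a,b>0$ and $1\le p<\infty$. The worst-case ratio $v_d/v_r$ over instances of size $N$ is $\Theta(N^{\max\{1/p,1/2\}})$, with constants depending only on $a$, $b$ and $p$.*

This covers the mean-semideviation $\mathbb EZ+\lambda\|(Z-\mathbb EZ)_+\|_p$ with $0<\lambda\le1$, for which $a=\lambda$ and $b=2$. For $p\ge2$ and fixed $\lambda$, the factor $N$ in (5) therefore becomes $O(\sqrt N)$, whatever the ambiguity set.

## 6 The Support of Optimal Randomized Strategies

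Delage and Saif prove that a finitely supported optimum exists when $\rho$ is the expected value, and ask about other risk attitudes. Their conditioning argument extends as follows.

**Proposition 2.** *Under Assumption 1, suppose that each slice $\{x_2:(x_1,x_2)\in\mathcal X\}$, $x_1\in\mathbb Z^{n_1}$, is convex. Then some optimal strategy has at most one atom in each slice, and so has finite support.*

For expected affine costs in $n$ variables they show that $n+1$ atoms suffice, and they leave the case of convex costs open. That bound fails if either hypothesis is dropped.

**Proposition 3.** *Let $n$ be even, let $\mathcal X=\Xi=\{-1,1\}^n$, and let $\mathcal D$ contain all distributions on $\Xi$. Every optimal strategy has at least $2^{n-1}$ atoms in each of the following cases:*

1. *$\rho=\mathrm{CVaR}_{1/2}$ and $h(x,\xi)=n+\xi^\intercal x$;*
2. *$\rho=\mathbb E$ and $h(x,\xi)=|\xi^\intercal x|$.*

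## 7 Conclusions and Future Directions

We strengthened the continuous relaxation bound by keeping three conditional means of a strategy instead of its overall mean. The same reweighting argument gave worst-case ratios for nonnegative affine costs, with the exact leading constant over a wide range of CVaR levels.

Three matters remain open. For superpolynomially small tails, Theorem 2 leaves a factor of up to $O(\sqrt{\ln N})$, similar to the gap between the rank bound of Alon (2009) and random constructions. The lower bound in Theorem 3 needs condition (7), which excludes measures that are extremely sensitive to rare losses. Finally, $v_3$ can equal $v_c$ on particular instances, and we have not measured the improvement on applied problems.

## A Proofs

### A.1 Preliminaries

We use one result on risk measures (Kusuoka 2001, Frittelli and Rosazza Gianin 2005, Jouini et al. 2006). Every $\rho$ as in Assumption 1 has the form

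$$\rho(Z)=\sup_\mu\left\{\int_{(0,1]}\mathrm{CVaR}_\beta(Z)\,\mu(d\beta)-\mathrm{pen}(\mu)\right\},$$

where $\mu$ ranges over probability measures and $\mathrm{pen}(\mu)\in\mathbb R\cup\{+\infty\}$. Together with (2), this gives

$$\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_+\ \text{ for all }t\quad\Longrightarrow\quad\rho(Z)\le\rho(Z'). \tag{8}$$

For nonnegative variables, it suffices to consider $t\ge0$ in both (2) and (8).

By (8) and Jensen's inequality, taking a conditional expectation does not increase $\rho$. Since $(h(\cdot,\xi)-t)_+$ is convex, we also have

$$R(\mathbb E[X\mid J])\le R(X)\quad\text{whenever }(X,J)\text{ is independent of }\xi. \tag{9}$$

All minima in Section 4 are attained. To see this, let $X_i\to X$ in distribution and fix $F_\xi$. The functions $t\mapsto\mathbb E(h(X_i,\xi)-t)_+$ converge pointwise and are 1-Lipschitz. They therefore converge uniformly on a compact interval containing the range of $h$, on which the minimum in (2) is attained. Hence every CVaR converges, and so does every mixture of CVaRs. Thus $R$ is a supremum of weakly continuous functions of the law of $X$. It is lower semicontinuous, and each minimization is over a compact set.

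### A.2 Proof of Lemma 1

Let $u:S\to\mathbb R^D$ be a map whose coordinates span $V$, and fix $\eta>0$. Consider the compact convex set of symmetric matrices $M$ with $\eta I\preceq M\preceq(\eta+\max_S\|u\|_2^2)I$. For such $M$, define the functions

$$\ell_M:=u^\intercal M^{-1}u,\qquad w_M:=\frac{D}{\max\{D,\ell_M\}}.$$

The map $M\mapsto\eta I+\mathbb E[w_M(X)u(X)u(X)^\intercal]$ is continuous and sends this set into itself. By Brouwer's theorem it has a fixed point $M$. Write $\ell$ and $w$ for the corresponding functions.

We have $0<w\le1$ and $w\ell=\min\{\ell,D\}$. Moreover,

$$\mathbb E[w(X)\ell(X)]=\operatorname{tr}\big(M^{-1}(M-\eta I)\big)<D.$$

Hence some $x_\eta\in S$ has $\ell(x_\eta)<D$. Put $a:=M^{-1}u(x_\eta)$ and $k_\eta:=w\,u^\intercal a$, so that $a^\intercal Ma=\ell(x_\eta)<D$. The Cauchy–Schwarz inequality gives $|k_\eta|\le w\sqrt{\ell D}\le D$. Since $w^2\le w$,

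$$\mathbb E[k_\eta(X)^2]\le a^\intercal(M-\eta I)a\le D.$$

Finally,

$$\mathbb E[k_\eta(X)u(X)]=(M-\eta I)a=u(x_\eta)-\eta a,$$

and $\|\eta a\|_2^2\le\eta\,a^\intercal Ma\le\eta D$.

The set $\{k:|k|\le D,\ \mathbb E[k(X)^2]\le D\}$ is closed, bounded and convex in $L^2$ of the law of $X$, so it is weakly sequentially compact. Choose a sequence $\eta\to0$ along which $x_\eta\to x\in S$ and $k_\eta\to k$ weakly. Then $\mathbb E[k(X)u(X)]=u(x)$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

Realize all the lotteries $Y(x,y,z)$ with one three-valued random index. Then $Y$ is affine in $(x,y,z)$. The objective is convex because $h$ is convex in the decision and $\rho$ is monotone and convex. By (9), $R(Y)\ge R(\mathbb EY)\ge v_c$, so $v_3\ge v_c$.

Now let $X$ be any strategy on $\mathcal X$. The affine functions on $\mathcal X$ form a space of dimension at most $N$. Lemma 1 gives $x\in\mathcal X$ and a variable $K=k(X)$ with

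$$|K|\le N,\qquad\mathbb EK^2\le N,\qquad\mathbb EK=1,\qquad\mathbb E[KX]=x. \tag{10}$$

Since $\mathbb E|K|\le\sqrt N\le N$, there is $\lambda\in[0,1]$ for which $H:=(1-\lambda)|K|+\lambda N$ has mean $\sqrt N$. As $|K|\le H\le N$, we can draw a label $J\in\{+,-,0\}$, with $(X,J)$ independent of $\xi$, according to

$$\mathbb P(J=\pm\mid X)=\frac{H\pm K}{2N},\qquad\mathbb P(J=0\mid X)=1-\frac HN.$$

The three labels have probabilities $\kappa/N$, $(\kappa-1)/N$ and $1-1/\sqrt N$, all positive. Let $y_j:=\mathbb E[X\mid J=j]\in\mathcal C(\mathcal X)\subseteq\mathcal X'$. Then

$$\kappa y_+-(\kappa-1)y_-=\tfrac12\mathbb E[(H+K)X]-\tfrac12\mathbb E[(H-K)X]=x.$$

Thus $y_+=y_-+(x-y_-)/\kappa$, and $\mathbb E[X\mid J]$ has the law of $Y(x,y_-,y_0)$. By (9), $v_3\le R(X)$. This proves (4).

For the last claim, let $Y=Y(x,y,z)$ be optimal in (3). Strong convexity gives

$$\mathbb E[h(Y,\xi)\mid\xi]\ge h(\mathbb EY,\xi)+\sigma\,\mathbb E\|Y-\mathbb EY\|_2^2.$$

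Conditioning does not increase $\rho$, which is also monotone and translation invariant. Hence $v_3\ge v_c+\sigma\,\mathbb E\|Y-\mathbb EY\|_2^2$. If $v_3=v_c$, then $Y$ is constant. Its first two points coincide, which forces $y=x$ and $Y=x\in\mathcal X$. Therefore $v_d=v_c$. ∎

### A.4 Overlap instances

Fix positive integers $m,q$ with $mq\le N$, and fix $\theta\in(0,1]$. Identify a function from an $m$-element set to a $q$-element set with its graph in $\{0,1\}^{m\times q}$. For a family $\mathcal X$ of such graphs, put

$$\Xi=\mathcal X\cup\{0\},\qquad h(x,\xi)=\xi^\intercal x,\qquad\mathcal D=\{F_\xi\text{ on }\Xi:\mathbb P(\xi\ne0)\le\theta\}.$$

Every graph has $m$ ones, so $\dim\mathcal X<N$. The set $\mathcal D$ is $\theta$-rich.

We use two families. Each comes with a strategy $X$ for which the overlap $O=\xi^\intercal X$ has the same law for all $\xi\in\mathcal X$.

- **Type I.** The family contains all functions and $X$ is uniform. Then $O$ is binomial with parameters $m$ and $1/q$.
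- **Type II.** Here $q$ is prime and $m\le q$. The family contains the polynomials of degree at most $r$ over $\mathbb F_q$, restricted to $m$ fixed points, and $X$ has uniformly random coefficients. Then $O$ counts the zeros of a uniformly random polynomial among these points. Hence $\mathbb P(O>0)\le m/q$ and $\mathbb P(O>r)\le q^{-r-1}$.

For $\rho=\mathrm{CVaR}_\beta$, take $\theta=\max\{\beta,\delta\}=\beta/\alpha$. Any decision $x$ can meet $\xi=x$ with probability $\theta\ge\beta$, so $v_d=m$. For $t\ge0$ and every $F_\xi\in\mathcal D$, we have $\mathbb E(h(X,\xi)-t)_+\le\theta\,\mathbb E(O-t)_+$. Hence $v_r\le\mathrm{CVaR}_\alpha(O)$, and

$$\Gamma_N(\beta,\delta)\ge\frac{m}{\mathrm{CVaR}_\alpha(O)}. \tag{11}$$

Similarly, for coherent $\rho$ and $\theta=1$, we have $v_d=m$ and $v_r\le\rho(O)$.

### A.5 Proof of Theorem 2

Write $\Gamma=\Gamma_N(\beta,\delta)$. A constant positive cost shows that $\Gamma\ge1$.

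Suppose that $\beta\le\delta$. Apply (2) under a distribution that gives probability at least $\delta$ to a scenario $\xi_0$, and discard the contribution of the other scenarios. For every lottery $Y$ on $\mathcal C(\mathcal X)$, this gives

$$R(Y)\ge\sup_{\xi_0\in\Xi}\mathrm{CVaR}_\alpha\big(h(Y,\xi_0)\big). \tag{12}$$

In particular, $R(x)=\sup_\xi h(x,\xi)$ for deterministic $x$.

**Part 1.** We prove the stronger inequality

$$v_d\le\max\{N\alpha,\kappa\}\,v_3. \tag{13}$$

If $\beta>\delta$, then $\alpha=1$ and (13) follows from (5) and $v_c\le v_3$. Otherwise, let $Y=Y(x,y,z)$. For each fixed $\xi$, the cost $h(Y,\xi)$ is nonnegative, and it is at least $h(x,\xi)/\kappa$ with probability at least $\kappa/N$. Hence

$$\mathrm{CVaR}_\alpha(h(Y,\xi))\ge\min\Big\{1,\frac{\kappa}{N\alpha}\Big\}\frac{h(x,\xi)}{\kappa}=\frac{h(x,\xi)}{\max\{N\alpha,\kappa\}},$$

and (12) gives (13). For the lower bound, use (11) with type I, $m=1$ and $q=N$. There $\mathrm{CVaR}_\alpha(O)\le1/(N\alpha)$.

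**Part 2.** Let $q$ be the largest prime not exceeding $\sqrt N$. Since $N\to\infty$, the prime number theorem gives $q/\sqrt N\to1$. For type II with $m=q$, taking $t=r$ in (2) yields

$$\Gamma\ge\frac{q}{r+q^{-r}/\alpha}. \tag{14}$$

With $r=2$ and $N\alpha\to\infty$, the right side is $(1-o(1))\sqrt N/2$. Combine this with part 1.

**Part 3, upper bound.** If $\tau<2$, part 1 gives $\Gamma\le\sqrt N$, which suffices. Let $\tau\ge2$ and $r:=\lfloor\tau/2\rfloor\ge\tau/4$. Let $X$ be optimal and put $v=v_r$. By (12), for every fixed $\xi$,

$$\mathbb E\,h(X,\xi)\le v,\qquad\mathbb P(h(X,\xi)>v)\le\alpha.$$

Consider the compact set $S:=\{x\in\mathcal X:\sup_\xi h(x,\xi)\le2Nv\}$. We claim that $\mathbb P(X\in S)\ge1/2$. Otherwise some compact $S'\subseteq\mathcal X\setminus S$ has probability above $1/2$. Applying Lemma 1 to the law of $X$ conditioned on $S'$ gives $x\in S'$ with

$$h(x,\xi)\le N\,\mathbb E[h(X,\xi)\mid X\in S']\le2Nv\quad\text{for all }\xi,$$

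a contradiction.

Let $X'$ have the law of $X$ conditioned on $S$. Since $\alpha^{1/(2r)}\le1/N$, for every fixed $\xi$,

$$\|h(X',\xi)\|_{2r}\le v+2Nv\,(2\alpha)^{1/(2r)}\le4v.$$

Apply Lemma 1 to $X'$ and the polynomials of degree at most $r$, with

$$D=\binom{N-1+r}{r}\le\big(e(1+N/r)\big)^r.$$

By the Cauchy–Schwarz inequality, the resulting point satisfies $h(x,\xi)^r\le\sqrt D\,(4v)^r$ for every $\xi$. Hence $v_d\le4\sqrt{e(1+4N/\tau)}\,v_r$.

**Part 3, lower bound.** Since $\Gamma\ge1$, we may assume $N\ge16$. Bertrand's postulate gives a prime $q\in[\sqrt N/2,\sqrt N]$, and then $q\ge N^{1/4}$. With $r=\lceil4\tau\rceil$ we have $q^{-r}\le\alpha$. The computation behind (14) gives $\Gamma\ge q/(r+1)\ge\sqrt N/(16\tau)$.

Next let $L:=\ln(1/\alpha)=\tau\ln N>1$. We show that $\Gamma\ge\frac18\sqrt{N/L}$, which is trivial if $L>N$. Otherwise use type I with $q=\lfloor\sqrt{N/L}\rfloor$ and $m=\lfloor N/q\rfloor\ge N/(2q)$. Insert $(O-t)_+\le e^{O-t-1}$ in (2) and minimize over $t$. This gives

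$$\mathrm{CVaR}_\alpha(O)\le\ln\big(\mathbb Ee^O/\alpha\big)\le\frac{2m}q+L\le\frac{4m}q,$$

because $L\le N/q^2\le2m/q$. By (11), $\Gamma\ge q/4\ge\frac18\sqrt{N/L}$. ∎

### A.6 Proof of Corollary 1

For part 1, take a strategy whose mean is a relaxed optimum. For $Z\ge0$ we have $\mathbb EZ\le\mathrm{CVaR}_\beta(Z)\le\mathbb EZ/\beta$. Since the cost is affine, $v_r\le v_c/\beta\le v_3/\beta$. This proves the claim when $\beta\ge\sqrt{\delta/N}$. For smaller $\beta$, use $v_r\le v_d$ and (13).

For the example, take type I with $m=1$, $q=N$, $\theta=\delta$ and $\beta=\delta/N$. Every strategy gives probability at least $1/N$ to some unit vector, so (12) yields $v_r=1$. It also yields $v_c=\min_{x\in\mathcal C(\mathcal X)}\max_ix_i=1/N$.

For part 2, consider an instance with $\rho=\mathrm{CVaR}_\pi$ and a $1$-rich ambiguity set. By (12), the assumed lottery satisfies $v_r\ge R(Y)\ge v_d/\kappa'$. Thus $\kappa'\ge\Gamma_N(\pi,1)$, and parts 1 and 2 of Theorem 2 apply. ∎

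### A.7 Proof of Proposition 1

Let $X$ be optimal, and take $x$ and $K$ as in (10). For an event $A$ of probability $s$,

$$\mathbb E[K\mathbf 1_A]\le\min\{Ns,\sqrt{Ns}\}\le G_N\,g(s).$$

For $s<1/N$, the last step uses $g(s)\ge Ns\,g(1/N)$, which follows from concavity. Hence, for every fixed $\xi$,

$$h(x,\xi)=\int_0^\infty\mathbb E\big[K\mathbf 1\{h(X,\xi)>t\}\big]\,dt\le G_N\,\rho(h(X,\xi))\le G_Nv_r.$$

This proves the upper bound. Type I with $m=1$, $q=N$ and $\theta=1$ has ratio at least $1/g(1/N)$, which proves the claim of exact attainment.

For the last claim, $g(s)\ge s$ gives $G_N\le N$, so we may assume $N\ge16$. Let $s$ attain $G_N$. Choose a prime $q\in[\frac12\sqrt{N/s},\sqrt{N/s}]$ and put $m=\min\{q,\lfloor\sqrt{Ns}\rfloor\}$. Then

$$mq\le N,\qquad m\ge\tfrac12\sqrt{Ns},\qquad m/q\le2s,\qquad q\ge N^{1/4}.$$

For type II with $\theta=1$ and $r=\lceil6/\gamma\rceil$,

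$$\rho(O)\le r\,g(\mathbb P(O>0))+m\,g(q^{-r-1})\le2r\,g(s)+C_0/N\le(2r+C_0)\,g(s).$$

The ratio is therefore at least $G_N/(4r+2C_0)$. ∎

### A.8 Proofs of Theorem 3 and Corollary 2

Constant $k$ and $W$ show that $\Lambda_N\ge\sqrt N$. The bound $\Lambda_N\le N$ holds because $k\le N$ and conditioning does not increase $\rho$.

**Upper bound.** Let $X$ be optimal and take $x$ and $k$ as in (10). For $F_\xi\in\mathcal D$, realize $X=X(U)$ and $\xi=\xi(\zeta)$ by Borel maps, and put $W(\zeta,u)=h(X(u),\xi(\zeta))\ge0$. Then

$$h(x,\xi(\zeta))\le\int_0^1k(X(u))_+\,W(\zeta,u)\,du.$$

By (6), $\rho(h(x,\xi))\le\Lambda_Nv_r$. The point $x$ does not depend on $F_\xi$, so $v_d\le\Lambda_Nv_r$.

**The instance.** If $N<9$, a constant positive cost suffices. Let $N\ge9$. Choose $k$ and $W$ in (6) with $\rho(W)=1$ and $\rho(\int kW\,du)\ge\Lambda_N/2$, where $\rho(W)$ stands for $\rho(W(\zeta,U))$.

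Put $\bar k=k/9$ and $\bar N=N/9\ge1$. Partition $[0,1]$ into $A_0=\{\bar k\le1\}$ and $A_j=\{2^{j-1}<\bar k\le2^j\}$ for $1\le j\le\lceil\log_2\bar N\rceil$. Let $p_j$ be the measure of $A_j$, omit the indices with $p_j=0$, and define

$$m_j:=\lceil2^jp_j\rceil,\qquad Z_j:=\int_{A_j}W(\zeta,u)\,du.$$

For each $j$, create $m_j$ groups of $2^j$ items. A decision selects one item from each group and pays the sum of their costs. The number of items is

$$\sum_jm_j2^j\le\sum_j4^jp_j+\sum_j2^j\le(1+4\bar N)+4\bar N\le N.$$

All decisions select the same number of items, so $\dim\mathcal X<N$.

For each decision $x$, the ambiguity set contains the law of the following cost vector. In each group of level $j$, the item selected by $x$ costs $2^jZ_j/m_j$ and the other items cost zero. Under its own distribution, $x$ costs $\sum_j2^jZ_j\ge\int\bar kW\,du$. Hence $v_d\ge\Lambda_N/18$.

**The strategy.** Select items uniformly and independently across groups. Under every member of the ambiguity set, the cost has the law of $\sum_ic_iI_i$. Here, for a group $i$ of level $j$, we have $c_i=2^jZ_j/m_j$ and $I_i$ is Bernoulli with mean $2^{-j}$. The $I_i$ are independent of each other and of $\zeta$, and

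$$\sum_i\mathbb EI_i\le\sum_j(p_j+2^{-j})\le3.$$

For $t\ge0$, the inequality $m_j2^{-j}\ge p_j$ gives

$$\sum_i\mathbb E(c_iI_i-t)_+=\sum_j\mathbb E(Z_j-tm_j2^{-j})_+\le\sum_j\mathbb E(Z_j-tp_j)_+\le\mathbb E(W-t)_+. \tag{15}$$

Let $T=\sum_iI_i$, and for $l\ge1$ let $Q_l=\mathbf 1\{T\ge l\}\max_ic_iI_i$. Then $\sum_ic_iI_i\le\sum_lQ_l$, and the latter sum is finite. For $t\ge0$,

$$(Q_l-t)_+\le\sum_i(c_iI_i-t)_+\,\mathbf 1\{T-I_i\ge l-1\}.$$

The two factors of each term are independent. A union bound over sets of $l-1$ groups gives

$$\mathbb P(T-I_i\ge l-1)\le s_l:=\min\{1,\ 3^{l-1}/(l-1)!\}.$$

By (15), $\mathbb E(Q_l-t)_+\le s_l\,\mathbb E(W-t)_+=\mathbb E(B_lW-t)_+$, where $B_l$ is an independent Bernoulli variable of mean $s_l$. Now (8), (7) and subadditivity give

$$v_r\le\sum_l\rho(Q_l)\le C_0\sum_{l=1}^\infty s_l^\gamma<\infty.$$

This bound depends only on $C_0$ and $\gamma$. Finally, $v_r\ge v_d/\Lambda_N>0$. This proves Theorem 3.

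**Corollary 2.** Condition (7) holds with $C_0=b/a$ and $\gamma=1/p$, so it suffices to estimate $\Lambda_N$. Let $p'$ be the conjugate exponent of $p$. For $p\ge2$, we have $\|k\|_{p'}\le\|k\|_2\le\sqrt N$. For $p\le2$, interpolating between $\|k\|_2\le\sqrt N$ and $\|k\|_\infty\le N$ gives $\|k\|_{p'}\le N^{1/p}$. Hölder's inequality then yields $\Lambda_N\le(b/a)N^{\max\{1/p,1/2\}}$.

Conversely, $\Lambda_N\ge\sqrt N$. The choice $W=\mathbf 1\{u\le1/N\}$ and $k=N\,\mathbf 1\{u\le1/N\}$ gives $\Lambda_N\ge N^{1/p}/b$. ∎

### A.9 Proof of Proposition 2

An optimal strategy $X=(X_1,X_2)$ exists by Section A.1. The integer part $X_1$ takes finitely many values. Each slice is compact and convex, so $\mathbb E[X\mid X_1]$ takes values in $\mathcal X$. It has at most one atom per slice, and it is optimal by (9). ∎

### A.10 Proof of Proposition 3

Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and let $S=\sum_i\varepsilon_i$. If either $X$ or $\xi$ is uniform, then $\xi^\intercal X$ has the law of $S$. Hence $v_r=n+\mathrm{CVaR}_{1/2}(S)$ in case 1, and $v_r=\mathbb E|S|$ in case 2.

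Let $X$ be optimal. We first show that $\psi(\xi):=\mathbb E|\xi^\intercal X|$ is constant on $\Xi$. In case 2, its maximum and its average both equal $\mathbb E|S|$, so this is immediate.

In case 1, let $\phi(\xi):=\mathbb E(\xi^\intercal X)_+$, whose average is $\mathbb ES_+$. Since $n$ is even, $\mathbb P(S>0)<1/2<\mathbb P(S\ge0)$. Mix the uniform law of $\xi$ with a point mass at $\xi_0$ of small weight $\eta>0$. These strict inequalities persist for $\xi^\intercal X$, so $t=0$ remains optimal in (2). The risk under this mixture is

$$n+2(1-\eta)\,\mathbb ES_++2\eta\,\phi(\xi_0).$$

It cannot exceed $v_r=n+2\mathbb ES_+$, so $\phi(\xi_0)\le\mathbb ES_+$ for every $\xi_0$. Thus $\phi$ is constant, and so is $\psi(\xi)=\phi(\xi)+\phi(-\xi)$.

For $A\subseteq\{1,\dots,n\}$, write $x^A=\prod_{i\in A}x_i$ and $c_A=\mathbb E[|S|\,\varepsilon^A]$. The Fourier expansion on the cube gives

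$$\psi(\xi)=\sum_Ac_A\,\mathbb E[X^A]\,\xi^A.$$

Hence $c_A\mathbb E[X^A]=0$ for every nonempty $A$.

We claim that $c_A\ne0$ when $|A|=2l+2$ with $l\ge0$. By symmetry, assume $1,2\in A$, and let $S'=\sum_{i>2}\varepsilon_i$, which is even. Averaging $\varepsilon_1\varepsilon_2|S|$ over $\varepsilon_1,\varepsilon_2$ gives

$$\tfrac14\big(|S'+2|-2|S'|+|S'-2|\big)=\mathbf 1\{S'=0\}.$$

Thus $c_A=\mathbb E[\varepsilon^{A\setminus\{1,2\}}\mathbf 1\{S'=0\}]$. On the event $S'=0$, we have $\prod_{i>2}(1+z\varepsilon_i)=(1-z^2)^{(n-2)/2}$. Comparing coefficients of $z^{2l}$ and using symmetry,

$$\binom{n-2}{2l}c_A=(-1)^l\binom{(n-2)/2}{l}\,\mathbb P(S'=0)\ne0.$$

Therefore $\mathbb E[X^A]=0$ for every nonempty $A$ of even size. The even function $x\mapsto\mathbb P(X=x)+\mathbb P(X=-x)$ then has no nonconstant Fourier coefficient, so it equals $2^{1-n}$ everywhere. The support of $X$ meets each of the $2^{n-1}$ pairs $\{x,-x\}$. ∎
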